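# Weighted k-matching in hypergraphs below the logarithmic threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

Srivastav and Stangier showed that a maximum weight $k$-matching in a hypergraph with $n$ vertices can be approximated within $1-\varepsilon$ in deterministic polynomial time if $k\ge 24\varepsilon^{-2}\ln n$ and the weights satisfy a lower bound. We drop both hypotheses and study how the running time depends on $k$. For all $k$, all $\varepsilon$ and all non-negative rational weights, we reach the ratio $1-\varepsilon$ deterministically in time $\exp(O(\varepsilon^{-2}n\,\mathrm e^{-\varepsilon^2k/1000}))$ times a polynomial. For fixed $\varepsilon$ this is subexponential in $n$ as soon as $k\to\infty$. Under Gap-ETH the bound is optimal, apart from the constant 1000, for small fixed $\varepsilon$ and large fixed $k$.

Let $I(\varepsilon)=-\ln(1-\varepsilon)-\varepsilon$. For fixed $\varepsilon$, polynomially many edges and $\ln\ln n\ll k\le c\ln n$ with $cI(\varepsilon)<1$, we obtain the time $\exp(n\,\mathrm e^{-(1+o(1))kI(\varepsilon)})$ and show that the rate $I(\varepsilon)$ is optimal under ETH.

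*Keywords:* Hypergraph matching; Packing integer programs; Derandomization; Subexponential approximation

## 0. Introduction

Let $H=(V,E)$ be a hypergraph with $n\ge2$ vertices, $m\ge2$ non-empty edges, incidence matrix $A$ and rational edge weights $w_e\ge0$. The *load* of an edge set at a vertex is the number of its members containing that vertex. A *$k$-matching* is an edge set with all loads at most $k$. We write $M_{\rm opt}$ for the largest weight of a $k$-matching, and $M_{\rm R}$ for the value of the relaxation $\max\{w\cdot x: Ax\le k,\ x\in[0,1]^E\}$. A *$(1-\varepsilon)$-approximation* is a $k$-matching of weight at least $(1-\varepsilon)M_{\rm opt}$. We consider two questions:

(1) How fast can a $(1-\varepsilon)$-approximation be found when nothing is assumed about $k$?

(2) Is the resulting dependence on $k$ necessary?

For large $k$ the problem yields to the randomized rounding of Raghavan and Thompson [22] and its derandomization by Raghavan [21]. Srivastav and Stangier [24] treated rational weights in $[0,1]$. They find a $(1-\varepsilon)$-approximation in deterministic polynomial time, provided that $k\ge24\varepsilon^{-2}\ln n$ and some $k$ edges weigh at least $18\varepsilon^{-2}$ together. They asked what can be achieved for $k=O(\ln n)$.

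Later work improved the ratio for small $k$ and replaced $n$ by the largest edge size $r$; see Srinivasan [23] and Bansal et al. [4]. Chekuri, Quanrud and Torres [7] obtain the ratio $1-\varepsilon$ for $k=\Omega(\varepsilon^{-2}\log(r/\varepsilon))$. The discrepancy algorithm of Guo, Fang and Lu [13] has recently made rounding with load error $O(\sqrt r)$ possible. All these methods measure their output against a fractional solution. Since $M_{\rm opt}/M_{\rm R}$ can be as small as $O(n^{-1/(k+1)})$ (see the gap example in [4]), no such guarantee gives a constant ratio in general hypergraphs with $k=o(\ln n)$. For fixed $k$, Chekuri and Khanna [6] showed that this gap essentially cannot be beaten in polynomial time unless NP = ZPP.

Below the logarithmic threshold one can compute an optimum by dynamic programming over the $(k+1)^n$ load vectors, or use the $m^{O(n/\varepsilon)}$-time scheme of Frieze and Clarke [12]. We know of no earlier $(1-\varepsilon)$-approximation in this range that is subexponential in $n$. Trade-offs between time and ratio are known for set cover; see Cygan, Kowalik and Wykurz [8] and Moshkovitz [18].

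We show that the time is governed by a quantity much smaller than $n$, roughly the number of vertices that randomized rounding would overload. Put
$$I(\varepsilon)=\ln\frac1{1-\varepsilon}-\varepsilon\ \ge\ \frac{\varepsilon^2}2,$$
and let $O^*$ suppress a fixed polynomial in the input length.

**Theorem** (Theorem 2.3, Corollary 1.3, Theorems 3.4 and 3.5). *Let $0<\varepsilon<1$, and let the weights be arbitrary non-negative rationals.*

(i) *For every $k$, a $(1-\varepsilon)$-approximation can be found deterministically in time*
$$O^*\big(\exp(O(\varepsilon^{-2}\,n\,\mathrm e^{-\varepsilon^2k/1000}))\big).$$

(ii) *For fixed $\varepsilon$ and every $k$, it can also be found deterministically in time $O^*(m^{O(1+nk\,\mathrm e^{-kI(\varepsilon)})})$.*

(iii) *Assume ETH, and fix $\varepsilon$ and $J>I(\varepsilon)$. Let $k=k(n)$ be non-decreasing and computable in polynomial time, with $k/\ln\ln n\to\infty$ and $k\le(\ln n)/J$ for large $n$. Then time $O^*(\exp(O(n\,\mathrm e^{-Jk})))$ does not suffice, even if $m\le n$.*

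(iv) *Assume Gap-ETH. There are constants $\varepsilon_0,C>0$ such that, for every fixed $\varepsilon\le\varepsilon_0$ and every sufficiently large fixed $k$, time $O^*(\exp(n\,\mathrm e^{-C\varepsilon^2k}))$ does not suffice, even if $m\le n$.*

The theorem of [24] is the polynomial-time end of this trade-off (Corollary 1.4). At the other end, for fixed $k$ and $\varepsilon$, part (i) gives a running time $O^*(a_k^{\,n})$ with $a_k\to1$ as $k\to\infty$, whereas the base $k+1$ of the exact algorithm grows. In between, let $k=\lfloor c\ln n\rfloor$ with $0<cI(\varepsilon)<1$, and let $m$ be polynomial in $n$. By (ii) and (iii), the optimal time under ETH is
$$\exp\big(n^{1-cI(\varepsilon)+o(1)}\big).$$

Part (ii) is a short combination of partial enumeration [12] and rounding with alteration [4]. The main algorithmic work is in (i), where $\log m$ must be removed from the exponent. We use a dynamic program that records the loads of only a few exceptional vertices and lets a pessimistic estimator account for the others. It draws on colour coding [2], on the idea of representative families (see [11]), and on the random-order analysis of exponential potentials in online packing [1, 14]. The lower bounds adapt Feige's partition systems [10], which were extended to multiple coverage in [5]. Part (iii) relies on the quasi-linear PCPs of Bafna et al. [3].

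Running times count bit operations. The parameter $\varepsilon$ is rational and, unless declared fixed, part of the input. We assume $k\le m$ and $M_{\rm opt}>0$, as the problem is trivial otherwise. We write $v_+=\max(v,0)$.

## 1. Rounding and partial enumeration

Both of our algorithms end with the following rounding step.

**Lemma 1.1.** *Let $x\in[0,1]^E$ and $\mu\ge0$ be rational. Suppose that the edges with $x_e>0$ and $w_e>\mu$ form a $k$-matching. Then one can find in deterministic polynomial time a $k$-matching whose weight, for every $\delta\in(0,1)$, is at least*
$$w\cdot x-\mu\sum_{i\in V}\big((Ax)_i-(1-\delta)k\big)_+-\mu\,\frac n\delta\,\mathrm e^{-kI(\delta)}.$$

**Proof.** Select each edge $e$ independently with probability $x_e$. Let $L_i$ be the resulting load at $i$, and let $G$ be the selected weight minus $\mu\sum_i(L_i-k)_+$.

A vertex of load more than $k$ lies in a selected edge of weight at most $\mu$, and deleting that edge does not decrease $G$. So every outcome contains a $k$-matching of weight at least $G$. The distribution of a sum of independent 0–1 variables can be computed exactly by convolution. Hence the method of conditional expectations finds an outcome with $G\ge\mathbb EG$ in polynomial time.

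It remains to bound $\mathbb E(L_i-k)_+$. By thinning the summands of $L_i$ independently we obtain a sum $L_i'\le L_i$ of independent 0–1 variables with
$$\mathbb EL_i'\le(1-\delta)k,\qquad \mathbb E(L_i-L_i')=\big((Ax)_i-(1-\delta)k\big)_+.$$
Put $\theta=-\ln(1-\delta)\ge\delta$. Since $v_+\le\mathrm e^{\theta v}/\theta$,
$$\mathbb E(L_i'-k)_+\le\delta^{-1}\exp\big((\mathrm e^\theta-1)(1-\delta)k-\theta k\big)=\delta^{-1}\mathrm e^{-kI(\delta)}.$$
Now use $(L_i-k)_+\le(L_i'-k)_++(L_i-L_i')$. □

**Algorithm ENUM-MATCH**$(s,\delta)$

For each non-empty $k$-matching $S$ with at most $s$ edges:

1. Record $S$, and let $\mu$ be the smallest weight in $S$.
2. Solve the relaxation with the additional constraints $x_e=1$ for $e\in S$, and $x_e=0$ for all $e\notin S$ with $w_e>\mu$.
3. Apply Lemma 1.1 to $(1-\delta)x$ and $\mu$, and record the result.

Output the heaviest recorded $k$-matching.

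**Theorem 1.2.** *Let $0<\delta<\varepsilon<1$ be rational, and let $s$ be an integer with*
$$s\ge\frac{n\,\mathrm e^{-kI(\delta)}}{\delta(\varepsilon-\delta)}.$$
*Then ENUM-MATCH finds a $(1-\varepsilon)$-approximation in time $O^*((m+1)^s)$.*

**Proof.** An optimum with at most $s$ edges is recorded in step 1. Otherwise let $S$ consist of the $s$ heaviest edges of an optimum. Then $\mu\le M_{\rm opt}/s$, and the optimum is feasible in step 2. Step 3 therefore gives weight at least
$$(1-\delta)M_{\rm opt}-\frac{M_{\rm opt}}s\cdot\frac n\delta\,\mathrm e^{-kI(\delta)}\ge(1-\varepsilon)M_{\rm opt}.\qquad\square$$

**Corollary 1.3.** *For fixed $\varepsilon$ and every $k$, a $(1-\varepsilon)$-approximation can be found deterministically in time $O^*(m^{O(1+nk\,\mathrm e^{-kI(\varepsilon)})})$.*

**Proof.** If $k\le2/\varepsilon$, enumerate all $k$-matchings; each has at most $nk$ edges. Otherwise take $\delta=\varepsilon-1/k\ge\varepsilon/2$. Convexity of $I$ gives $kI(\delta)\ge kI(\varepsilon)-\varepsilon/(1-\varepsilon)$. □

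For comparison with [24] we record the polynomial-time case, with $\varepsilon$ part of the input.

**Corollary 1.4.** *If $k\ge24\varepsilon^{-2}\ln n$, a $(1-\varepsilon)$-approximation can be found in deterministic polynomial time for arbitrary weights.*

**Proof.** If $\varepsilon\ge1/n$, take $\delta=\varepsilon/2$. Then $\mathrm e^{-kI(\delta)}\le n^{-3}$, so $s=4$ suffices.

If $\varepsilon<1/n$, then $k\ge n/\varepsilon$. A basic optimal solution of the relaxation has at most $n$ fractional entries. Let $p_i$ be optimal dual variables of the vertex constraints. By complementary slackness, each fractional edge has weight $\sum_{i\in e}p_i\le\sum_{i\in V}p_i\le M_{\rm R}/k$. So rounding down loses at most $\varepsilon M_{\rm R}$. □

**Remark.** For fixed $k$ the bound of Corollary 1.3 is $\exp(O(n\log m))$, which is worse than the exact algorithm. Small $k$ requires a different method.

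## 2. Dynamic programming with a pessimistic estimator

We build the heavy part of a solution one edge at a time, and the light part fractionally. At each stage, most vertices stay below a common load bound, and this bound leaves room for the unused heavy edges of an optimum at most vertices. Only the exceptions enter the state of the dynamic program.

If $\varepsilon^2k<1$, the exact algorithm has $(k+1)^n\le\exp(n\varepsilon^{-2})$ states, which is within the bound we want. So assume $\varepsilon^2k\ge1$, and put
$$\delta=\frac1{\lceil13/\varepsilon\rceil},\qquad\lambda=1+\delta,\qquad\beta=\frac n\delta\,\mathrm e^{-\delta^2k/4}.$$
Then $\varepsilon/14\le\delta\le\min(\varepsilon/13,\,1/14)$. Let $s$ be an integer with $10\beta/\delta\le s\le10\beta/\delta+2$.

(a) *Heavy edges and colours.* We try the values $W=2^j\max_ew_e$ for $0\le j\le\lceil\log_2m\rceil$. One of them satisfies $M_{\rm opt}\le W\le2M_{\rm opt}$. Put $\mu=W/s$, so that for this value
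$$5\mu\beta\le\delta M_{\rm opt}.\tag{1}$$
An edge is *heavy* if $w_e>\mu$ and *light* otherwise. Fix an optimal $k$-matching. Let $O$ be its set of heavy edges and $b^*$ the indicator vector of its light edges. Then $|O|<s$.

Naor, Schulman and Srinivasan [20] construct, in time $O^*(2^{O(s)})$, a family of colourings $E\to\{1,\dots,s\}$ such that every set of at most $s$ edges gets distinct colours under one of them. (If $s\ge m$, one injective colouring suffices.) We try all of them. In the analysis we assume that $W$ is correct and that $O$ has distinct colours.

(b) *The common load bound.* Let $T=(m/\delta)^2$. Stages are numbered downwards, from $\tau_0=(1-10\delta)T$ to $\tau_1=\delta T$. Define the rational numbers
$$d_\tau=\frac{\delta k\lceil\sqrt\tau\,\rceil}{\sqrt T},\qquad\Delta_\tau=\lambda^2\Big(\frac kT+\frac{d_\tau}\tau\Big),\qquad c_{\tau_0}=\delta k,\qquad c_{\tau-1}=c_\tau+\Delta_\tau.$$
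We have $\sum_{\tau\le T}d_\tau/\tau\le4\delta k$ and $\lambda^2\le1+2.1\delta\le1.15$. Hence
$$c_\tau\le\frac{k(\tau_0-\tau)}T+8\delta k=k-\frac{k\tau}T-2\delta k.\tag{2}$$

(c) *The estimator.* Let $\varphi(v)=1/\delta+v$ for $v\ge0$. For integers $v\le0$ let $\varphi(v)=\lambda^v/\delta$, and interpolate linearly between them. Then $\varphi$ is convex and increasing, $\varphi(v)\ge v_+$, and $\varphi(v)\ge1$ for $v\ge0$. Its right derivative is $\varphi'(v)=\lambda^{\min(\lfloor v\rfloor,0)}\in(0,1]$. For $0\le X\le2$ and $\Delta\ge0$, comparing both values on the left with $\varphi(v-\Delta)$ gives
$$\varphi(v+X-\Delta)-\varphi(v)\le\varphi'(v-\Delta)\,(\lambda^2X-\Delta).\tag{3}$$

A *partial solution* is a pair $P=(Y,x)$, where $Y$ is a set of heavy edges with distinct colours and $x\in[0,1]^E$ vanishes on heavy edges. Let $y_i$ be the load of $Y$ at $i$, and let $\ell_i=y_i+(Ax)_i$. The *score* of $P$ at stage $\tau$ is
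$$F_\tau(P)=w(Y)+w\cdot x-\mu\sum_i\varphi(\ell_i-c_\tau).$$

(d) *The states.* A *pattern* at stage $\tau$ consists of a set $C$ of colours and a vector $g\in\{0,\dots,k\}^V$ with $g_i=\lfloor c_\tau\rfloor$ for all but at most $3s$ vertices. A partial solution *fits* the pattern if all colours of $Y$ lie in $C$ and $y\le g$.

Finally, let $K$ be the polytope of all $b\in[0,1]^E$ that vanish on heavy edges and satisfy $Ab\le k$ and $w\cdot b\le W$. It contains $b^*$.

**Algorithm TABLE-MATCH**

1. Let $\mathcal P_{\tau_0}=\{(\emptyset,0)\}$.
2. For $\tau=\tau_0,\tau_0-1,\dots,\tau_1+1$:
   - (Extension) For each $(Y,x)\in\mathcal P_\tau$, put $p_i=\varphi'(\ell_i-c_{\tau-1})$ and find a vertex $b$ of $K$ maximizing $w\cdot b-\mu\lambda^2\sum_ip_i(Ab)_i$. The *successors* of $(Y,x)$ are $(Y,x+b/T)$ and all pairs $(Y\cup\{e\},x+b/T)$, where $e$ is heavy and its colour does not occur in $Y$.
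   - (Selection) For each pattern at stage $\tau-1$, consider all generated successors that fit it. If there are any, put one of largest score $F_{\tau-1}$ into $\mathcal P_{\tau-1}$.
3. Apply Lemma 1.1 to $\mathbf 1_Y+x$ and $\mu$ for each $(Y,x)\in\mathcal P_{\tau_1}$.

Output the heaviest $k$-matching found over all values of $W$ and all colourings.

There are fewer than $T$ stages, so every generated $x$ lies in $K$. Every retained $Y$ is a $k$-matching, because it fits a pattern. Thus step 3 is legitimate.

The algorithm is deterministic, but we analyse it with a uniformly random injection $\pi:O\to\{1,\dots,T\}$. Put $O_\tau=\{e\in O:\pi(e)\le\tau\}$. Given $O_{\tau_0},\dots,O_\tau$, the set $O_\tau\setminus O_{\tau-1}$ has at most one element, and it contains each $e\in O_\tau$ with probability $1/\tau$.

Let $z_i$ and $u_i(\tau)$ be the loads of $O$ and $O_\tau$ at $i$. Define
$$D_i(\tau)=u_i(\tau)-\frac{z_i\tau}T,\qquad G_\tau=w(O_\tau\setminus O_{\tau-1})+\frac{w\cdot b^*}T-\frac{\mu\lambda^2}\tau\sum_i\big(D_i(\tau)-d_\tau\big)_+.$$
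Let $Z$ be the number of vertices $i$ with $D_i(\tau)>2\delta k$ for some $\tau\in[\tau_1,\tau_0]$, and put
$$R_\tau=\mathbb E\Big[\sum_{\tau_1<\sigma\le\tau}G_\sigma-\mu Z\ \Big|\ O_{\tau_0},\dots,O_\tau\Big].$$

**Lemma 2.1.** $F_{\tau_0}(\emptyset,0)+\mathbb ER_{\tau_0}\ge(1-12\delta)M_{\rm opt}$.

**Proof.** The first two terms of the $G_\tau$ have total expectation $(1-11\delta)M_{\rm opt}$. There are three losses to estimate.

First, the initial score equals $-\mu n\varphi(-\delta k)\ge-\mu n\lambda^{1-\delta k}/\delta\ge-2\mu\beta$.

Second, $u_i(\tau)$ is hypergeometric. By Hoeffding [15, Theorem 4], its exponential moments are at most those of the binomial distribution with parameters $z_i\le k$ and $\tau/T$. Thus
$$\mathbb E\,\mathrm e^{\theta D_i(\tau)}\le\exp(\theta^2k\tau/T)\qquad(0\le\theta\le1).\tag{4}$$
For $\tau\ge\tau_1$ take $\theta=\frac\delta2\sqrt{T/\tau}\le1$. Using $v_+\le\mathrm e^{\theta v-1}/\theta$ and $d_\tau\ge\delta k\sqrt{\tau/T}$, we get
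$$\sum_i\mathbb E\big(D_i(\tau)-d_\tau\big)_+\le\frac2{\mathrm e}\sqrt{\frac\tau T}\ \beta.$$
Since $\sum_{\tau\le T}(\tau T)^{-1/2}\le2$, the last terms of the $G_\tau$ cost at most $4\lambda^2\mu\beta/\mathrm e\le2\mu\beta$ in expectation.

Third, let $\tau'$ be the least multiple of $\delta T$ with $\tau'\ge\tau$. Then $D_i(\tau)\le D_i(\tau')+\delta k$. By (4) with $\theta=\delta/2$, the event $D_i(\tau')>\delta k$ has probability at most $\mathrm e^{-\delta^2k/4}$. There are at most $1/\delta$ values of $\tau'$, so $\mathbb EZ\le\beta$.

The losses total at most $5\mu\beta$, and (1) completes the proof. □

**Lemma 2.2.** *There are a possible outcome $O_{\tau_0}\supseteq\dots\supseteq O_{\tau_1}$ and partial solutions $P_\tau\in\mathcal P_\tau$ such that, at every stage $\tau$, the solution $P_\tau=(Y,x)$ satisfies:*

(i) *$Y$ shares no colour with $O_\tau$, and $y_i+u_i(\tau)\le k$ for all $i$;*

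(ii) $F_\tau(P_\tau)+R_\tau\ge(1-12\delta)M_{\rm opt}$.

**Proof.** At stage $\tau_0$, property (i) holds for every outcome, and Lemma 2.1 provides an outcome $O_{\tau_0}$ with (ii).

Suppose the choices have been made down to stage $\tau>\tau_1$, and condition on them. Let $p$ and $b$ be the vectors that the algorithm computes for $P_\tau=(Y,x)$. Consider the random pair
$$P'=(Y',x')=\big(Y\cup(O_\tau\setminus O_{\tau-1}),\ x+b/T\big).$$
By (i) it is a successor of $P_\tau$, and it satisfies (i) at stage $\tau-1$.

*The score of $P'$.* The quantity $\ell_i$ increases by
$$X_i=u_i(\tau)-u_i(\tau-1)+(Ab)_i/T\in[0,2].$$
By (3),
$$F_{\tau-1}(P')-F_\tau(P_\tau)\ge w(O_\tau\setminus O_{\tau-1})+\frac{w\cdot b}T-\mu\sum_ip_i(\lambda^2X_i-\Delta_\tau).$$
By the choice of $b$, replacing $b$ by $b^*$ does not increase the right-hand side. After this replacement, $z_i+(Ab^*)_i\le k$ gives
$$\mathbb EX_i=\frac{u_i(\tau)}\tau+\frac{(Ab^*)_i}T\le\frac kT+\frac{D_i(\tau)}\tau.$$
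Therefore $\lambda^2\mathbb EX_i-\Delta_\tau\le\lambda^2(D_i(\tau)-d_\tau)/\tau$. As $0\le p_i\le1$, we obtain
$$\mathbb EF_{\tau-1}(P')\ge F_\tau(P_\tau)+\mathbb EG_\tau.$$
Also $R_\tau=\mathbb E(G_\tau+R_{\tau-1})$. We can therefore fix an outcome $O_{\tau-1}$ for which
$$F_{\tau-1}(P')+R_{\tau-1}\ge F_\tau(P_\tau)+R_\tau\ge(1-12\delta)M_{\rm opt}\ge0.\tag{5}$$

*A pattern for $P'$.* Let $C$ be the set of colours absent from $O_{\tau-1}$, and put
$$g_i=\min\big\{k-u_i(\tau-1),\ \max(y_i',\lfloor c_{\tau-1}\rfloor)\big\}.$$
Then $y'\le g$. Let $\nu$ be the number of vertices with $g_i\ne\lfloor c_{\tau-1}\rfloor$. Each of them is of one of two kinds:

- $y_i'>c_{\tau-1}$. Then $i$ contributes at least $\mu$ to the penalty in $F_{\tau-1}(P')$.
- $u_i(\tau-1)>k-c_{\tau-1}$. Then $D_i(\tau-1)>2\delta k$ by (2), so $i$ is counted in $Z$ whatever happens later.

Moreover $w(Y')\le M_{\rm opt}$ and $w\cdot x'\le W$, and the sum of the $G_\sigma$ in $R_{\tau-1}$ never exceeds $M_{\rm opt}$. So (5) implies $0\le3W-\mu\nu$, that is, $\nu\le3s$.

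Hence $(C,g)$ is a pattern, and $P'$ fits it. Let $P_{\tau-1}$ be the successor retained for this pattern. It satisfies (i) because it fits $(C,g)$. It satisfies (ii) because its score is at least that of $P'$. □

**Theorem 2.3.** *For every $k$ and every $\varepsilon\in(0,1)$, a $(1-\varepsilon)$-approximation can be found deterministically in time $O^*(\exp(O(\varepsilon^{-2}n\,\mathrm e^{-\varepsilon^2k/1000})))$. The implied constants are absolute.*

**Proof.** The case $\varepsilon^2k<1$ was settled above. Otherwise run TABLE-MATCH.

As $R_{\tau_1}\le0$, Lemma 2.2 gives $P\in\mathcal P_{\tau_1}$ with $F_{\tau_1}(P)\ge(1-12\delta)M_{\rm opt}$. By (2) we have $c_{\tau_1}\le(1-\delta)k$, so $\varphi(\ell_i-c_{\tau_1})\ge(\ell_i-(1-\delta)k)_+$. By Lemma 1.1 and (1), the output has weight at least
$$F_{\tau_1}(P)-\mu\beta\ge(1-13\delta)M_{\rm opt}\ge(1-\varepsilon)M_{\rm opt}.$$

Since $1/\delta\le14\sqrt k\le14\sqrt m$, the number $T$ is polynomial in $m$. Each vector $Tx$ is a sum of at most $T$ vertices of $K$, and $\varphi$ is evaluated only at arguments at least $-k$. So all numbers are rationals of polynomial length. The running time is thus polynomial in the input length, in $2^s$, and in the number of patterns per stage.

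With $q=\min\{1,s/(nk)\}$, the number of patterns is at most
$$2^s\sum_{j\le3s}\binom njk^j\le2^sq^{-3s}(1+qk)^n\le(2\mathrm e)^sq^{-3s}.$$
If $\beta\le\delta$, then $s\le12$ and this is polynomial. Otherwise $s=O(\beta/\delta)$, and
$$\frac{nk}s\le\frac{\delta^2k}{10}\,\mathrm e^{\delta^2k/4}\le\mathrm e^{\delta^2k/2}.$$
The logarithm of the bound is then
$$O\big(n\delta^{-2}(1+\delta^2k)\,\mathrm e^{-\delta^2k/4}\big)=O\big(n\delta^{-2}\mathrm e^{-\delta^2k/5}\big).$$
Finally, $\delta\ge\varepsilon/14$ gives $\delta^2/5\ge\varepsilon^2/1000$. □

Two special cases follow by substitution.

**Corollary 2.4.** *If $\varepsilon$ is fixed and $k=k(n)\to\infty$, however slowly, a $(1-\varepsilon)$-approximation can be found deterministically in time $O^*(2^{o(n)})$.*

**Corollary 2.5.** *If $k\ge1000\,\varepsilon^{-2}\ln\big(n/(\varepsilon^2\ln m)\big)$, a $(1-\varepsilon)$-approximation can be found in deterministic polynomial time.*

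## 3. Lower bounds

We use two hypotheses about 3-CNF formulas with $N$ clauses. *ETH* says that satisfiability cannot be decided in time $2^{o(N)}$ [16]. *Gap-ETH* [9, 17] says that, for some $a_0,\gamma_0>0$, no algorithm running in time $O(2^{a_0N})$ distinguishes satisfiable formulas from those in which at most $(1-\gamma_0)N$ clauses can be satisfied.

A *label cover* instance consists of a bipartite multigraph $(U,U',B)$ without isolated vertices, alphabets $\Sigma$ and $\Gamma$, and a map $\pi_f:\Sigma\to\Gamma$ for each arc $f\in B$. A labelling of $U$ by $\Sigma$ and of $U'$ by $\Gamma$ *satisfies* $f=(u,v)$ if $\pi_f$ maps the label of $u$ to the label of $v$. The *value* is the largest fraction of arcs satisfied by one labelling.

**Lemma 3.1** (Bafna et al. [3]). *For each $\eta>0$ there is a polynomial-time reduction from 3-CNF formulas with $N$ clauses to label cover with $|B|\le N(\log N)^{O_\eta(1)}$ and alphabets of size $O_\eta(1)$. Satisfiable formulas give value 1, and unsatisfiable formulas give value at most $\eta$.*

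We may assume that all vertices of $U'$ have the same constant degree $d$, by the degree reduction of [19]. It replaces each $v\in U'$ by $\deg v$ copies, joined to the former arcs of $v$ along a $d$-regular expander. This multiplies $|B|$ by $d$ and preserves value 1. By the expander mixing lemma, the value increases by at most the normalized second eigenvalue, which can be made any positive constant.

Fix $J'>0$ with $\mathrm e^{-J'}$ rational. Implied constants below may depend on $J'$, $d$, $|\Sigma|$ and $|\Gamma|$.

(a) *The gadget.* Put $t=k^3$, and call the pairs $(j,l)\in\{1,\dots,d\}\times\{1,\dots,t\}$ *slots*. A *point* $\omega$ assigns a slot $\omega(h,c)$ to each $h\in\{1,\dots,k\}$ and $c\in\Gamma$. It is *proper* if these $k|\Gamma|$ slots have distinct second coordinates. A *profile* $Q$ assigns an integer $Q(c,q)\in\{0,\dots,|\Sigma|\}$ to each $c\in\Gamma$ and each slot $q$. With $q$ a uniformly random slot, put
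$$S(Q,\omega)=\sum_{h,c}Q(c,\omega(h,c)),\qquad a(Q)=\sum_c\mathbb E_qQ(c,q),\qquad\Lambda_Q(\theta)=\sum_c\ln\mathbb E_q\mathrm e^{\theta Q(c,q)}.$$
Call $Q$ *overloaded* if, with probability at least $\mathrm e^{-J'k}$, a uniformly random point $\omega$ is proper and has $S(Q,\omega)>k$.

There are $\exp(O(k^3))$ profiles. The greedy covering algorithm therefore finds, in time $\exp(O(k^3))$, a set $\Omega$ of $O(k^3\mathrm e^{J'k})$ proper points such that every overloaded $Q$ has $S(Q,\omega)>k$ for some $\omega\in\Omega$.

(b) *The hypergraph.* For $v\in U'$, let $u_{vj}$ and $\pi_{vj}$ be the other end and the map of the $j$th arc at $v$. Take the vertex set $U'\times\Omega$. For $u\in U$, $l\le t$ and $\sigma\in\Sigma$, form an edge $e(u,l,\sigma)$ of weight $\deg u$. It contains $(v,\omega)$ if there are $j$ and $h$ with
$$u_{vj}=u\quad\text{and}\quad\omega(h,\pi_{vj}(\sigma))=(j,l).$$
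Add a private vertex to each edge, so that the edges are distinct and non-empty. Then
$$m\le n=O(|B|\,k^3\mathrm e^{J'k}).\tag{6}$$

An edge set $\mathcal M$ determines lists $L(u,l)=\{\sigma:e(u,l,\sigma)\in\mathcal M\}$ and profiles
$$Q_v(c,(j,l))=|\{\sigma\in L(u_{vj},l):\pi_{vj}(\sigma)=c\}|\qquad(v\in U').$$
Thus $a(Q_v)$ is the average list size over the slots of $v$. By *random decoding* we mean the following labelling of $U$: for each $u$, choose $l$ uniformly and then a uniform member of $L(u,l)$, or any label if this list is empty.

**Lemma 3.2.** *The weight of $\mathcal M$ is $t|B|\cdot\mathbb E_va(Q_v)$, with $v$ uniform in $U'$. If $\mathcal M$ is a $k$-matching, no $Q_v$ is overloaded. If the label cover instance has value 1, then $M_{\rm opt}\ge t|B|$.*

**Proof.** The weight is $\sum_{v,j,l}|L(u_{vj},l)|=dt\sum_va(Q_v)$, and $|B|=d|U'|$.

A proper point uses each index $l$ at most once. Hence the load of $\mathcal M$ at $(v,\omega)$ is exactly $S(Q_v,\omega)$, and the second claim follows from the choice of $\Omega$.

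Given a labelling $(\sigma_u),(c_v)$ satisfying all arcs, take all edges $e(u,l,\sigma_u)$. Then $Q_v(c,\cdot)$ is identically 1 for $c=c_v$ and identically 0 otherwise. So $S(Q_v,\omega)=k$ and $a(Q_v)=1$. □

The next lemma is the usual change-of-measure lower bound for large deviations, in a form that is uniform over profiles.

**Lemma 3.3.** *Fix $\theta_1,\zeta>0$. For all sufficiently large $k$, every profile $Q$ with*
$$\Lambda_Q(\theta_1)\ge(1+\zeta)\theta_1\quad\text{and}\quad\theta-\Lambda_Q(\theta)\le J'-\zeta\ \text{ for }0\le\theta\le\theta_1\tag{7}$$
*is overloaded. In particular, for fixed $\xi>0$ and large $k$, every profile with $a(Q)\ge1+\xi$ is overloaded.*

**Proof.** The function $\Lambda=\Lambda_Q$ is convex with $\Lambda(0)=0$, so $\Lambda'(\theta_1)\ge1+\zeta$. For large $k$ there is therefore a least $\theta\in[0,\theta_1]$ with $\Lambda'(\theta)\ge1+k^{-1/3}$.

Give $\omega$ the density $\exp(\theta S-k\Lambda(\theta))$ with respect to the uniform distribution, where $S=S(Q,\omega)$. The slots $\omega(h,c)$ remain independent, and each takes any given value with probability $O(1/t)$. So $\omega$ is proper with probability $1-O(k^2/t)$. The sum $S$ has mean $k\Lambda'(\theta)$ and variance $O(k)$. By Chebyshev's inequality, with probability at least $1/2$ the point is proper and $|S-k\Lambda'(\theta)|<k^{2/3}$.

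On this event $S>k$. Also $\theta S\le\theta k+2\theta_1k^{2/3}$, because either $\theta=0$ or $\Lambda'(\theta)=1+k^{-1/3}$. The uniform probability of the event is thus at least
$$\tfrac12\exp\big(-k(\theta-\Lambda(\theta))-2\theta_1k^{2/3}\big),$$
which exceeds $\mathrm e^{-J'k}$ for large $k$.

For the last claim, Jensen's inequality gives $\Lambda_Q(\theta)\ge a(Q)\theta$. Take $\theta_1=1$ and $\zeta=\min(\xi,J')$. □

**Theorem 3.4.** *Assume ETH, and fix $\varepsilon\in(0,1)$ and $J>I(\varepsilon)$. Let $k=k(n)$ be non-decreasing and computable in polynomial time, with $k/\ln\ln n\to\infty$ and $k\le(\ln n)/J$ for large $n$. Then no algorithm finds a $(1-\varepsilon)$-approximation in time $O^*(\exp(O(n\,\mathrm e^{-Jk})))$, even if $m\le n$.*

**Proof.** *Constants.* Choose $J'\in(I(\varepsilon),J)$, and then $\rho\in(0,1-\varepsilon)$ with $I(1-\rho)<J'$. Note that
$$\max_{\theta\ge0}\big(\theta-\rho(\mathrm e^\theta-1)\big)=I(1-\rho).$$
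Choose $\theta_1>0$ with $\rho(\mathrm e^{\theta_1}-1)>2\theta_1$. As $\alpha\to0$, the function $g_\alpha(\theta)=\alpha^{-1}\ln(1+\alpha(\mathrm e^\theta-1))$ tends to $\mathrm e^\theta-1$ uniformly on $[0,\theta_1]$. So we can fix $\alpha,\zeta>0$ such that (7) holds with $\rho g_\alpha$ in place of $\Lambda_Q$.

Finally choose $\eta>0$ with $\rho+16\eta/\alpha^2<1-\varepsilon$. Use Lemma 3.1 and degree reduction to obtain instances of value 1 or at most $\eta$.

*Soundness.* Suppose the value is at most $\eta$, let $k$ be large, and let $\mathcal M$ be a $k$-matching. By Lemmas 3.2 and 3.3, $a(Q_v)<2$ for all $v$. Call $v$ *popular* if some $Q_v(c,\cdot)$ is non-zero on more than an $\alpha$-fraction of the slots.

At a popular $v$, at most an $\alpha/2$-fraction of the slots have lists longer than $4/\alpha$. If we label $v$ by $c$, random decoding satisfies in expectation at least a fraction $(\alpha/2)(\alpha/4)$ of the arcs at $v$. Hence at most a fraction $8\eta/\alpha^2$ of $U'$ is popular.

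Suppose $v$ is not popular. Let $Q_v(c,\cdot)$ have mean $a_c>0$ and be non-zero on a fraction $b_c$ of the slots. Then $b_c\le\alpha$ and $b_c\le a_c$. For $\theta\ge0$,
$$\ln\mathbb E_q\mathrm e^{\theta Q_v(c,q)}\ge\ln\big(1-b_c+b_c\mathrm e^{\theta a_c/b_c}\big)\ge\frac{a_c}{b_c}\ln\big(1-b_c+b_c\mathrm e^\theta\big)\ge a_c\,g_\alpha(\theta).$$
The first step is Jensen's inequality on the support. The other two hold because $\ln(1-b+b\mathrm e^\theta)$ is convex in $\theta$, concave in $b$, and zero when either variable is zero.

Summing over $c$ gives $\Lambda_{Q_v}\ge a(Q_v)g_\alpha$. As $Q_v$ is not overloaded, Lemma 3.3 forces $a(Q_v)<\rho$. Altogether
$$\mathbb E_va(Q_v)\le\rho+16\eta/\alpha^2<1-\varepsilon.$$
By Lemma 3.2, a $(1-\varepsilon)$-approximation decides whether the formula is satisfiable.

*Size.* By (6), the construction uses at most $N'k^3\mathrm e^{J'k}$ vertices, where $N\le N'=N(\log N)^{O(1)}$. Let $n\ge N$ be the least integer with $n\ge N'k(n)^3\mathrm e^{J'k(n)}$. Since $\mathrm e^{J'k(n)}\le n^{J'/J}$, it exists and is polynomial in $N$. Carry out the construction with $k=k(n)$, and add isolated vertices until there are $n$. This takes time $\exp(O(\log^3N))$.

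By the minimality of $n$ and the monotonicity of $k$, we have $n\le1+N'k^3\mathrm e^{J'k}$. Therefore
$$n\,\mathrm e^{-Jk}\le1+N'k^3\mathrm e^{-(J-J')k}=o(N),$$
because $k/\ln\ln N\to\infty$. An algorithm with the stated running time would contradict ETH. □

**Theorem 3.5.** *Assume Gap-ETH. There are $\varepsilon_0,C>0$ such that, for every fixed $\varepsilon\in(0,\varepsilon_0]$ and every sufficiently large fixed $k$, no algorithm finds a $(1-\varepsilon)$-approximation in time $O^*(\exp(n\,\mathrm e^{-C\varepsilon^2k}))$, even if $m\le n$.*

**Proof.** Join each clause to its variables. Label clauses by their satisfying assignments and variables by truth values, and apply degree reduction. This gives label cover instances with $|B|=O(N)$ whose value is either 1 or at most $1-\gamma$. Here $\gamma\in(0,1)$, $d$ and the alphabets do not depend on $\varepsilon$. Put
$$\kappa=\frac{\gamma\,\mathrm e^{-|\Sigma|}}{16},\qquad\varepsilon_0=\frac{\gamma\kappa}8,\qquad\varepsilon'=\frac{4\varepsilon}\gamma\le\frac\kappa2,$$
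and choose $J'$ between $\varepsilon'^2/\kappa$ and $2\varepsilon'^2/\kappa$.

Suppose the value is at most $1-\gamma$, let $k$ be large, and let $\mathcal M$ be a $k$-matching. By Lemmas 3.2 and 3.3, $a(Q_v)<1+\varepsilon$ for all $v$. We claim that every $v$ with $a(Q_v)\ge1-\varepsilon'$ satisfies
$$\sum_c\operatorname{Var}_qQ_v(c,q)<\gamma/8.\tag{8}$$

Suppose not. For $\theta\in[0,1]$, the derivative $\Lambda_{Q_v}''(\theta)$ is the same sum of variances, taken under distributions of density at least $\mathrm e^{-|\Sigma|}$. So it is at least $2\kappa$, and
$$\Lambda_{Q_v}(\theta)\ge(1-\varepsilon')\theta+\kappa\theta^2.$$
This gives $\Lambda_{Q_v}(1)\ge1+\kappa/2$ and $\theta-\Lambda_{Q_v}(\theta)\le\varepsilon'^2/(4\kappa)\le J'/4$. By Lemma 3.3 the profile is overloaded, a contradiction. This proves (8).

For such a $v$, let $n_c$ be an integer nearest to $a_c=\mathbb E_qQ_v(c,q)$. Every integer $z$ satisfies $|z-n_c|\le4(z-a_c)^2$. Hence (8) yields
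$$\mathbb E_q\sum_c|Q_v(c,q)-n_c|<\gamma/2.$$
Since $|a(Q_v)-1|\le1/2$, it follows that $\sum_cn_c=1$. Label $v$ by the unique $c$ with $n_c=1$. On all but a $\gamma/2$-fraction of the slots, the list consists of a single label, which is mapped to $c$. So random decoding satisfies in expectation at least a fraction $1-\gamma/2$ of the arcs at $v$.

As the value is at most $1-\gamma$, at least a $\gamma/2$-fraction of $U'$ must have $a(Q_v)<1-\varepsilon'$. Therefore
$$\mathbb E_va(Q_v)<1+\varepsilon-\gamma\varepsilon'/2=1-\varepsilon,$$
and a $(1-\varepsilon)$-approximation distinguishes the two cases.

Take $C=64/(\gamma^2\kappa)$, so that $C\varepsilon^2\ge2J'$. By (6),
$$n\,\mathrm e^{-C\varepsilon^2k}=O(Nk^3\mathrm e^{-J'k}).$$
For large $k$ this is less than $a_0N/2$. An algorithm with the stated running time would contradict Gap-ETH. □

## 4. Concluding remarks

(a) The constant 1000 in Theorem 2.3 has not been optimized, and it does not match the constant in Theorem 3.5. For $k=O(\ln\ln m)$ the exact rate remains open. Can the factor $\log m$ be removed from the exponent in Corollary 1.3 without changing the rate $I(\varepsilon)$?

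(b) Our lower bounds keep $\varepsilon$ fixed, so they do not show that the factor $\varepsilon^{-2}$ in Theorem 2.3 is needed. Is time $O^*((k+1)^{O(n\exp(-c\varepsilon^2k))})$ possible for some $c>0$?

(c) ENUM-MATCH can be run in polynomial space, while TABLE-MATCH stores one partial solution per pattern. We do not know whether the time bound of Theorem 2.3 can be reached in polynomial space.
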